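# On the Limiting Rate of the Lagged Diffusivity Fixed Point Method: Exact Laws for Noisy Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Mulet observed that the linear rate of the lagged diffusivity method for total variation denoising levels off at a value $1-g<1$ as the smoothing parameter vanishes. They asked how the gap $g$, which shrank under grid refinement, depends on the original image, the regularization parameter $\alpha$ and the noise. We prove that $g>0$ for almost all data, in any dimension. We then answer the question for piecewise $C^1$ one-dimensional signals with $N\to\infty$ samples, Gaussian noise of fixed level $\sigma$, and bounded $\alpha\gg1/N$. If $\alpha\ll N^{-2/3}$, then $\sigma g/\alpha$ is asymptotically exponential with rate $\pi^2\zeta(3/2)/(4\sqrt{2\pi})$, whatever the signal. If $\alpha\gg N^{-2/3}$ converges and the noiseless restoration has a sloping part, then $\alpha N^{4/3}g$ has a limit law, which we express through that restoration and one universal function. For such signals the gap is largest, of order $N^{-2/3}$, when $\alpha\asymp N^{-2/3}$.

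## 1. Introduction

Total variation (TV) denoising [21] is often computed with the lagged diffusivity iteration of Vogel and Oman [22], which freezes the diffusion coefficient and solves a linear elliptic problem at each step. For a smoothing parameter $\beta>0$ its convergence is well understood [7], [8], [9].

Chan and Mulet [8] expressed the linear rate $\Lambda(\beta)$ through a preconditioned Hessian and computed it for noisy one-dimensional signals. In their experiments the gap
$$g=1-\lim_{\beta\to0}\Lambda(\beta)$$
was positive and tended to shrink with the number $N$ of samples. They left open its dependence on the original image, on $\alpha$ and on the noise level. Later analyses [2], [3], [19] bound the rate for fixed $\beta$, but do not determine $g$ for noisy data.

Our results are the following. Items 2–4 concern a piecewise $C^1$ signal on $[0,1]$ with Gaussian noise of fixed level $\sigma$. In them $\alpha$ is deterministic and convergent, $N\alpha\to\infty$, and $\beta\to0$ before $N\to\infty$.

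1. The gap is positive for almost all data. This holds for every sum of Euclidean lengths with quadratic fidelity, and so for isotropic TV on images.
2. If $\alpha\ll N^{-2/3}$, then $g$ is asymptotically exponential with mean about $0.389\,\alpha/\sigma$. Neither the signal nor the grid size enters the law.
3. If $\alpha\gg N^{-2/3}$, we find the limit law of $\alpha N^{4/3}g$. Let $v$ be the restoration of the noiseless signal. If $v'$ is not zero almost everywhere, then $1/g$ has the size
$$\alpha N^{4/3}\sigma^{-5/3}\int_0^1|v'|^{2/3}.$$
For fixed $\alpha$, a piecewise constant signal with nonconstant $v$ has $g=N^{-1+o(1)}$ instead.
4. Consequently, if $v'$ is not zero almost everywhere, $1/g$ has order $\alpha^{-1}+\alpha N^{4/3}$ in probability. The fastest choice in this range, $\alpha\asymp N^{-2/3}$, is also the choice that gives the optimal statistical rate [17].

The slow modes turn out to come from blocks of a few pixels next to the steps of the restored signal. Such a block can be removed or inserted without changing the rest of the solution, and this gives a Poisson law for their number.

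That construction is inspired by the Poisson description of the faces of the convex minorant of a random walk [1]. To count the steps we use the theory of isotonic regression [6], [14], where their expected number was studied in [18], together with Groeneboom's results [11], [12], [13] and a Stein identity [4]. The constant $\pi^2/24$ in Section 7 is the taut string energy found in [16]; we include a short derivation. For limit distributions of the restored signal itself, see [23].

Section 2 defines the gap, and Section 3 proves item 1. Section 4 gives a formula for the gap of a signal. Sections 5, 6 and 7 contain the estimates for noisy data, the insertion argument and the count of steps. The limit laws are proved in Section 8.

## 2. Total variation denoising and the gap

Given matrices $A_i$ and data $z\in\mathbb R^N$, consider
$$F(u)=\alpha\sum_i\sqrt{|A_i^Tu|^2+\beta}+\tfrac12\|u-z\|^2. \tag{2.1}$$
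For TV denoising, $A_i^Tu$ is the forward difference gradient at pixel $i$. Put $w_i=\sqrt{|A_i^Tu|^2+\beta}$, $p_i=A_i^Tu/w_i$, and
$$C=I+\alpha\sum_i\frac{A_iA_i^T}{w_i},\qquad H=F''=C-\alpha\sum_i\frac{A_ip_ip_i^TA_i^T}{w_i}.$$

The lagged diffusivity step is $u\mapsto u-C^{-1}F'(u)$. From now on $C$, $H$, $w$ and $p$ are evaluated at the minimizer, where the derivative of the step is $I-C^{-1}H$.

Let $g_\beta\in(0,1]$ be the smallest eigenvalue of $C^{-1}H$. Then $\Lambda(\beta)=1-g_\beta$ is the quantity studied in [8]. It is exactly the worst-case local root convergence factor of the iterates [20, §10.1]. Thus, for small $g_\beta$, each additional digit asymptotically takes a number of steps proportional to $1/g_\beta$.

The function $\beta\mapsto g_\beta$ is bounded and semialgebraic, so $g=\lim_{\beta\to0}g_\beta$ exists for every $z$.

## 3. Positivity of the gap

**Theorem 3.1.** *For any matrices $A_i$ and any $\alpha>0$, we have $g>0$ for Lebesgue almost every $z$.*

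*Proof.* Let $G=(\partial\log w_i/\partial z_j)$ and $A=[A_1\,A_2\,\cdots]$. Take $\eta\ne0$ with $H\eta=g_\beta C\eta$, and put $r_i=p_i^TA_i^T\eta/w_i$. The derivative of the minimizer with respect to $z$ is $H^{-1}$, so $r=GH\eta$. Also
$$(1-g_\beta)H\eta=g_\beta(C-H)\eta=g_\beta\,\alpha\sum_iA_ip_ir_i .$$
Taking norms and using $|p_i|\le1$ gives
$$1/g_\beta\le1+\alpha\|A\|\,\|G\|. \tag{3.1}$$

We use two standard facts [5]. In a semialgebraic family of functions of one variable, the number of intervals of monotonicity is uniformly bounded. A semialgebraic function that is unbounded as $\beta\to0$ eventually exceeds $\beta^{-s}$ in modulus, for some rational $s>0$.

For $z$ in a fixed cube and $\beta\le1$, the $w_i$ lie between $\sqrt\beta$ and a constant. The first fact, applied along coordinate lines, shows that the integral of $|G_{ij}|$ over the cube is $O(1+\log(1/\beta))$. By Fatou's lemma, almost every $z$ satisfies
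$$\liminf_{\beta\to0}\beta^s|G_{ij}|=0\quad\text{for all } i,j \text{ and all rational } s>0.$$
For such $z$, the second fact shows that $G_{ij}=w_i^{-1}\partial w_i/\partial z_j$ stays bounded. Now use (3.1). □

## 4. The gap of a signal

For the rest of the paper $A_i^Tu=N(u_{i+1}-u_i)$ for $1\le i<N$. Put $\lambda=N\alpha$, and let $u$ be the minimizer for $\beta=0$. It is characterized by the existence of $q_0,\dots,q_N$ such that
$$z_i=u_i+q_{i-1}-q_i,\quad q_0=q_N=0,\quad |q_e|\le\lambda,\quad q_e=\lambda\operatorname{sign}(u_{e+1}-u_e)\ \text{ if }u_{e+1}\ne u_e. \tag{4.1}$$

The *edge* $e$ separates pixels $e$ and $e+1$. An interior edge is a *jump* if $d_e=|u_{e+1}-u_e|>0$, and is *flat* otherwise. The *block* $(i,j]$ consists of the pixels $i+1,\dots,j$, and its ends are the edges $i$ and $j$. A *plateau* is a maximal block on which $u$ is constant.

We assign *costs* as follows.

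- A flat edge $e$ has cost $2(\lambda-|q_e|)$.
- A plateau of length $\ell$ between jumps of sizes $d,d'$ has cost $\ell/(1/d+1/d')$. At an end of the signal the missing term is omitted.

Let $c_*$ be the least cost.

**Lemma 4.1.** *If no two adjacent plateaus both have cost at most $X$, then*
$$\frac1{c_*}\le\frac1{\lambda g}\le\frac1{c_*}+\frac2X+\frac1\lambda .$$
*In all cases, $\min(c_*,\lambda)/4\le\lambda g\le c_*$.*

*Proof.* Write $\omega_e=w_e/N$ and $(D\eta)_e=\eta_{e+1}-\eta_e$. Then
$$\eta^TC\eta=\|\eta\|^2+\lambda\sum_e\frac{(D\eta)_e^2}{\omega_e},\qquad 
\eta^TH\eta=\|\eta\|^2+\lambda\sum_e(1-p_e^2)\frac{(D\eta)_e^2}{\omega_e}.$$
As $\beta\to0$ the minimizers converge to $u$. Hence $\omega_e\to d_e$, and summing the Euler equation gives $\lambda p_e\to q_e$.

Make the invertible substitution $\eta=\eta_0+\sum_{e\text{ flat}}t_e\sqrt{\omega_e}\,\mathbf 1_{(e,N]}$, where $\eta_0$ is constant on plateaus. The two forms converge to
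$$\|\eta_0\|^2+\lambda\sum_{\text{jumps}}\frac{(D\eta_0)_e^2}{d_e}+\lambda\sum_{\text{flat}}t_e^2
\quad\text{and}\quad
\|\eta_0\|^2+\lambda\sum_{\text{flat}}\Big(1-\frac{q_e^2}{\lambda^2}\Big)t_e^2 .$$
The first limit is positive definite, so the eigenvalues converge. Therefore
$$g=\min\Big\{\min_{e\text{ flat}}\Big(1-\frac{q_e^2}{\lambda^2}\Big),\ \frac1{1+\lambda\kappa}\Big\},\qquad 
\kappa=\max_{\|\eta_0\|=1}\sum_{\text{jumps}}\frac{(D\eta_0)_e^2}{d_e}. \tag{4.2}$$

For a flat edge,
$$\frac1{\lambda(1-q_e^2/\lambda^2)}=\frac1{2(\lambda-|q_e|)}+\frac1{2(\lambda+|q_e|)}.$$

Next, $\kappa=\|\sum_Pa_Pa_P^T\|$, where $a_P$ is the image of the normalized indicator of the plateau $P$ under $\eta_0\mapsto((D\eta_0)_e/\sqrt{d_e})_e$. The number $\|a_P\|^2$ is the reciprocal of the cost of $P$, and nonadjacent plateaus give orthogonal vectors. Split the plateaus into three families: those of cost at most $X$, the remaining even-numbered ones, and the remaining odd-numbered ones. This gives
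$$\max_P\|a_P\|^2\le\kappa\le\max_P\|a_P\|^2+2/X,$$
which proves the first assertion. For the second, let $X\uparrow c_*$ if $c_*>0$, and use (4.2) if $c_*=0$. □

For $N=2$ and $z=(-\lambda,\lambda)$, formula (4.2) gives $g=0$. So the exceptional set in Theorem 3.1 can be nonempty.

## 5. Estimates for noisy signals

**Hypothesis 5.1.**

1. *The interval $[0,1]$ is partitioned into finitely many nondegenerate intervals, called pieces, and $f$ has a $C^1$ extension to the closure of each.*
2. *The data are $z_i=f_i+\sigma\xi_i$, where $f_i=f(i/N)$, $\sigma>0$ is fixed, and the $\xi_i$ are independent standard Gaussians.*
3. *The parameter $\alpha=\alpha_N$ is deterministic, $N\alpha\to\infty$, and $\alpha\to\alpha_0\in[0,\infty)$.*

Dividing $z$ and $\alpha$ by $\sigma$ leaves (4.2) unchanged, so we take $\sigma=1$ in the proofs.

We also need *shortened signals*, in which a bounded number of samples is dropped from the ends of the pieces and $\lambda$ is kept. The lemmas of Sections 5 and 7, and Lemma 6.1, apply to them with the same proofs and the same limits.

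The two outer edges and the edges between pieces are called *special*. Let $\rho_e$ be one plus the distance from $e$ to the special edges, and put
$$m=\min(\lambda^2,N^{2/3}),\qquad m_e=\min(m,\rho_e).$$
This section uses only the following properties of $m$:
$$m\le\min(\lambda^2,N),\qquad \min(\lambda,\sqrt N)\le m^{3/4},\qquad 
\operatorname{osc}f=O(n^{-1/2})\ \text{ on any } n\le m \text{ consecutive pixels of a piece.} \tag{5.1}$$
In this section, implied constants and the constants $c>0$ depend only on $f$. Note that $\sum_e1/m_e\lesssim N/m+\log N$.

Let $S_1,\dots,S_n$ be the partial sums of $n\le\lambda^2$ standard Gaussians. Define $X$ to be the least drift $b$ such that $S_k+bk$ stays at or above $-1$ until it reaches $[\lambda,\infty)$ or until time $n$. We call $n$ the *horizon* of $X$.

**Lemma 5.2.** *For real $a$, with positive and negative parts $a_\pm$,*
$$\mathbb P(X\le a/\sqrt n)\lesssim n^{-1/2}(1+a_+)e^{-a_-}.$$
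*If $X'$ is an independent copy of $X$ and $a$ is fixed, then*
$$\mathbb P(X+X'\le a/\sqrt n)=O(n^{-1}),\qquad \mathbb E(a/\sqrt n-X-X')_+=O(n^{-3/2}). \tag{5.2}$$

*Proof.* Let $b=a/\sqrt n$, and suppose first that $b\ge0$. A walk that has reached $\lambda\ge\sqrt n$ stays positive for $n$ more steps with probability at least $c$. Prefixing a step larger than $1$ therefore gives $\mathbb P(X\le b)\lesssim\pi_n$, where $\pi_n=\mathbb P(S_k+bk>0,\ 1\le k\le n)$.

The Sparre Andersen identity [10, Ch. XII] gives
$$\sum_{k\ge0}\pi_ks^k=\exp\sum_{k\ge1}\frac{s^k}k\mathbb P(S_k+bk>0)\le(1-s)^{-1/2}\exp\Big(b\sum_{k\ge1}\frac{s^k}{\sqrt k}\Big).$$
With $s=e^{-1/n}$ we get $\pi_n\lesssim n^{-1/2}$ when $b\le n^{-1/2}$. Since $\pi_n$ decreases in $n$, it follows that $\pi_n\lesssim n^{-1/2}+b$ in general.

For $b<0$, stop the walk as in the definition of $X$ and compare it with the walk of zero drift. On the event in question, the likelihood ratio is at most $\max(e^{-|a|},e^{|a|-a^2/2})\lesssim e^{-|a|}$. This proves the first bound.

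Summing that bound over the events $k<\sqrt nX\le k+1$ shows that $n\,\mathbb P(X+X'\le a/\sqrt n)$ is $O((1+|a|)e^{-|a|})$ for $a\le0$, and is bounded for bounded $a$. This gives (5.2). □

Call an edge *high* if $q_e\ge\lambda-1$, and *low* if $q_e\le-\lambda+1$. Let $e$ be high and let $u_e\le\theta\le u_{e+1}$. By (4.1),
$$\sum_{r=e+1}^{e+k}(z_r-\theta)=\sum_{r=e+1}^{e+k}(u_r-\theta)+q_e-q_{e+k}. \tag{5.3}$$
Up to the first downward jump after $e$, the right side is at least $-1$. At that jump it is at least $2\lambda-1\ge\lambda$. The sums of $\theta-z_r$ taken leftwards from $e$ behave in the same way. Hence, for $1\le n\le m_e/3$,
$$X_e^--O(n^{-1/2})\le\theta-f_e\le-X_e^++O(n^{-1/2}). \tag{5.4}$$
Here $X_e^+$ is formed from $\xi_{e+1},\dots,\xi_{e+n}$, and $X_e^-$ from $-\xi_e,\dots,-\xi_{e-n+1}$. Low edges are treated by changing signs. In particular, (5.2) gives
$$\mathbb P(e\text{ is a jump})\lesssim1/m_e. \tag{5.5}$$

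A block is *$x$-critical* if it is of one of two kinds:

- *plateau kind:* a plateau of cost at most $x$;
- *flat kind:* a shortest of the two parts into which a flat edge of cost at most $x$ cuts its plateau.

A block is *monotone* if its ends are both high or both low.

**Lemma 5.3.** *Let $0<x\le1$ and $\ell=j-i$, and let $E$ be the event that $(i,j]$ is $x$-critical.*

1. *We have*
$$\mathbb P(E)\lesssim\frac{x\,\ell^{-1/2}e^{-c\ell/\lambda^2}}{\min(m_i,\ell)\min(m_j,\ell)}.$$
*For the plateau kind this holds for every $x>0$.*
2. *If $\ell\le m_i^{3/4}$, then*
$$\mathbb P(E,\text{ monotone})\lesssim x\ell^{-3/2}m_i^{-1},\qquad \mathbb P(E,\text{ not monotone})\lesssim x\ell^{-3/2}m_i^{-2}.$$
*The same holds with $m_j$ in place of $m_i$.*
3. *For $L\ge0$, the probability that some $x$-critical block is longer than $L$ is*
$$\lesssim x\Big[\frac Nm\big((1+L)^{-1/2}+m^{-1/8}\big)+\log^2N\Big].$$

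*Proof.* Let $\theta$ be the value of $u$ on the block. The sum of the data on the block is $Z=\ell\theta+q_i-q_j$. We first show that $E$ confines $Z$ to a set of measure $O(x)$ determined by the data outside the block.

Given $q_j=t$, the part of $u$ to the right of $j$ is the restoration of $(z_{j+1}-t,z_{j+2},\dots)$. Its first value $b(t)$ is piecewise affine in $t$. The slope is $-1/\ell'$, where $\ell'$ is the length of its first plateau.

For the plateau kind, one adjacent jump, say $j$, has size at most $2x/\ell$. Then $|\theta-b(q_j)|\le2x/\ell$ and $q_i,q_j\in\{0,\pm\lambda\}$. For the flat kind, say with flat end $j$, we have $Z=\ell b(t)+q_i-t$. Here $q_i\in\{0,\pm\lambda\}$, $t$ lies within $x/2$ of $\pm\lambda$, and $\ell'\ge\ell$, so the slope in $t$ has modulus at most $2$. The claim follows in both cases.

*Part 1.* Apply (5.4) on both sides of $i$ with horizon $\lfloor\min(m_i,\ell)/3\rfloor$, and likewise at $j$. A condition is omitted if its horizon is zero. The four windows are disjoint, so (5.2) gives the denominator.

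At least $\ell/3$ pixels in the middle of the block remain unused. Their sum has density $O(\ell^{-1/2})$, which gives the factor $x\ell^{-1/2}$.

On a plateau, the sums of $z$ over two adjacent windows of length $\lceil\lambda^2\rceil$ differ by at most $4\lambda$. Whatever its mean, such a difference obeys this bound with probability at most $1-c$. Disjoint pairs of windows in the middle give differences that are independent of each other and of the middle sum. This gives the exponential factor.

*Part 2.* By part 1 we may assume that $m_i$ is large, and by symmetry that $i$ is high.

If $j$ is also high, apply (5.4) at both ends with the same $\theta$. Use horizon $\lfloor m_i/3\rfloor$ outside the block and $\lfloor\ell/3\rfloor$ inside. We obtain
$$X_i^-+X_j^+\le O(m_i^{-1/2}),\qquad X_i^++X_j^-\le O(\ell^{-1/2}). \tag{5.6}$$
These events are independent, with probabilities $O(1/m_i)$ and $O(1/\ell)$. The middle sum again contributes $x\ell^{-1/2}$.

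If $j$ is low, the sum of the noise on the block is at least $2\lambda-2+\ell(X_i^--O(m_i^{-1/2}))$. The event $X_i^-<-m_i^{-1/3}$ depends only on the outside data and has probability $O(e^{-cm_i^{1/6}})$. Off this event the noise sum exceeds $\lambda$, where its density is at most $e^{-\lambda^2/2\ell}\le e^{-m_i^{1/4}/2}$. The total probability is $O(xe^{-cm_i^{1/6}})$, which suffices.

*Part 3.* The blocks covered by part 2 contribute $O(x(1+L)^{-1/2}\sum_e1/m_e)$. For the others $\ell>\max(m_i,m_j)^{3/4}$, and we use part 1 together with
$$\frac1{\min(m_i,\ell)\min(m_j,\ell)}\le\frac1{\ell^2}+\Big(\frac1{m_i}+\frac1{m_j}\Big)\Big(\frac1\ell+\frac1m\Big)+\frac1{\rho_i\rho_j}.$$
Their contribution is at most a constant times
$$x\Big[\sum_em_e^{-9/8}+\frac{\min(\lambda,\sqrt N)}m\sum_e\frac1{m_e}+\log^2N\Big].$$
Now use (5.1). □

**Lemma 5.4.** *Consider a window of length $m$ at distance at least $2m$ from the special edges. For small $\delta>0$, the expected number of plateaus of length at most $\delta m$ that begin in the window is $O(\sqrt\delta)$.*

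*Proof.* For a monotone plateau with high ends we have $Z=\ell\theta$. By (5.4), $Z$ lies in an interval of length $\ell(O(m^{-1/2})-X_i^--X_j^+)_+$ determined by the outside data. Combine (5.2), the second condition in (5.6), and the density of the middle sum. The probability is $O(\ell^{-1/2}m^{-3/2})$, and the sum over $i$ and $\ell$ is $O(\sqrt\delta)$.

Now suppose $q_i=\lambda$, $q_j=-\lambda$, and $n\le\ell<2n$ with $n$ a power of two. Let $M$ be the largest modulus of a sum of the noise over a subinterval of $(i-n,j]$. If $M<\lambda$, then $X_i^-\ge-(M+1)/n$ for horizon $n$. Since $Z=\ell\theta+2\lambda$, (5.4) gives $2\lambda\le3M+O(\sqrt n)$. So $M\ge\lambda/2$ in either case.

Cover the window by $O(m/n)$ overlapping intervals of length $4n$, so that each $(i-n,j]$ lies in one of them. Each interval contains at most four such plateaus. By the maximal inequality, it contains one with probability $O(e^{-c\lambda^2/n})=O(n^2/m^2)$. The sum over $n\le\delta m$ is $O(\delta)$. The opposite signs are symmetric. □

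## 6. Inserting slow modes

Fix an integer $L\ge1$ and a number $t>0$; constants in this section may depend on them. Put
$$x=tm/N,\qquad\varepsilon=m^{-1/4},$$
so that $x\le\varepsilon$ for large $N$. We use the following terms.

- An edge is *tight* if $|q_e|\ge\lambda-\varepsilon$.
- A *defect* is a monotone $x$-critical block of length at most $L$.
- A jump, or a defect $(i,j]$, is *isolated* if no special edge is within distance $3L$ of it, and no tight edge is either, apart from the jump itself or the edges $i,\dots,j$.
- A jump $e$ is *typical* if it is isolated, both adjacent plateaus are longer than $\sqrt m$, and $u_e,u_{e+1}$ are within $\varepsilon$ of $f_e$.

Distinct isolated defects are more than $3L$ apart, because the ends of a defect are tight.

**Lemma 6.1.** *The expected number of jumps that are not typical is $o(N/m)$.*

*Proof.* By (5.5), jumps within $O(m)$ of a special edge contribute $O(\log N)$. Short plateaus are handled by Lemma 5.4. By (5.4) and Lemma 5.2, any other edge is a jump with $u_e$ or $u_{e+1}$ farther than $\varepsilon$ from $f_e$ with probability $O(e^{-cm^{1/4}})$.

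There remain the jumps with another tight edge within distance $3L$. On the block between the jump and the nearest such edge, $u$ is constant and within $O(\varepsilon)$ of $f$. If this block is not monotone, its noise sum exceeds $\lambda$ in modulus, which has probability $o(1/m)$. If it is monotone, its noise sum is $O(\varepsilon)$, and independently the first condition in (5.6) holds, up to a change of signs. This has probability $O(\varepsilon/m)$. □

Define
$$\psi(d,y)=\big|\{\theta\in(0,d):\theta(d-\theta)/d\le y\}\big|=d-\sqrt{(d^2-4dy)_+}.$$
Then $0\le\psi\le4y$, and $\psi\sim2y$ when $d/y\to\infty$.

The *label* $\gamma$ of an isolated defect records its piece $I$, its length $\ell$ and its kind. Put
$$\mu_\gamma=\frac1{\sqrt{2\pi\ell}}\sum_{\text{jumps }e\text{ in }I}
\begin{cases}x/\ell&\text{for the flat kind,}\\ \psi(d_e,x/\ell)&\text{for the plateau kind.}\end{cases} \tag{6.1}$$
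Let $K_I$ be the number of jumps in $I$, and let $\mathbf K=(mK_I/N)_I$.

**Lemma 6.2.**

1. *Fix labels $\gamma_1,\dots,\gamma_k$ and a continuous, compactly supported function $\chi$. Let $T$ count the ordered $k$-tuples of distinct isolated defects with these labels. Then*
$$\mathbb E[\chi(\mathbf K)\,T]=\mathbb E'[\chi(\mathbf K)\,\mu_{\gamma_1}\cdots\mu_{\gamma_k}]+o(1).$$
*Here $\mathbb E'$ refers to the signal whose pieces are shortened by the lengths in the labels.*
2. *With probability tending to one, every $x$-critical block of length at most $L$ is an isolated defect.*

*Proof.* Fix the jumps and their signs. By (4.1), the data are an affine function of the plateau values and of the $q_e$ at flat edges, and a plateau $P$ contributes the factor $|P|$ to the Jacobian. In these coordinates the probability density is
$$\prod_P|P|\ \prod_r\varphi(z_r-f_r), \tag{6.2}$$
where $\varphi$ is the standard Gaussian density.

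*Deletion and insertion.* To delete a defect $(i,j]$ with high ends, remove its pixels from $u$ and replace $q_i,\dots,q_j$ by the single value $\lambda$. The new pair satisfies (4.1) for a shorter data vector $z'$, and the merged edge is an upward jump. At most one surviving datum changes, by at most $x/2$.

Conversely, take an upward jump from $a$ to $b$. Insert $\ell$ pixels with value $\theta$ and dual values $\lambda-s_0,\dots,\lambda-s_\ell$, where $0<s_r<2\lambda$ for $0<r<\ell$. The possibilities are:

- plateau kind: $s_0=s_\ell=0$, $a<\theta<b$, and $\ell(\theta-a)(b-\theta)/(b-a)\le x$;
- flat kind: either $\theta=b$, $s_0=0$, $0<s_\ell\le x/2$, or $\theta=a$, $0<s_0\le x/2$, $s_\ell=0$.

The inserted data are $\theta+s_r-s_{r-1}$. Low ends are symmetric.

Up to null sets, this is a bijection between two collections: signals with $k$ marked isolated defects, and shorter signals with $k$ marked isolated jumps together with the insertion parameters. We compare the densities (6.2) on the two sides.

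*Surviving pixels.* Let $\xi'$ be the noise of the shortened signal. The ratio of the Gaussian factors is $\exp(-\langle\xi',\Delta\rangle-\|\Delta\|^2/2)$, where $\Delta$ is a sum of two vectors. The first has entries $O(1/N)$ and depends only on the $k$ positions. The second has at most $k$ nonzero entries, each $O(x)$.

Uniformly over insertions, the logarithm of the ratio is thus bounded by $O(N^{-2/3})$ plus a multiple of the largest modulus of polynomially many centered Gaussians of variance $O(N^{-2/3})$. So the ratio is $1+O(N^{-1/4})$, except on an event whose contribution to our expectations is smaller than any power of $N$.

*New pixels.* At a typical jump, $\theta-f_r$, $s_0$ and $s_\ell$ all tend to zero uniformly. The integral of the new Gaussian factors over $s_1,\dots,s_{\ell-1}$ therefore tends to
$$\int_{(0,\infty)^{\ell-1}}\prod_{r=1}^\ell\varphi(s_r-s_{r-1})\,ds=\frac1{\ell\sqrt{2\pi\ell}}\qquad(s_0=s_\ell=0). \tag{6.3}$$
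Indeed, the unrestricted integral is $(2\pi\ell)^{-1/2}$, and almost surely exactly one of the $\ell$ cyclic shifts of the increments of a bridge makes it positive.

For the plateau kind, the Jacobian gains a factor $\ell$, and $\theta$ ranges over a set of measure $\psi(b-a,x/\ell)$. For the flat kind, the Jacobian changes by a factor $1+O(m^{-1/2})$, and the free end value ranges over two intervals of length $x/2$. In both cases the total weight is $1+o(1)$ times the corresponding term of (6.1).

At any jump, typical or not, the weight is $O(x)$. This is because the Jacobian factor is at most $1+L$ and the Gaussian integral is at most $1$.

*Summation.* Deletion changes $\mathbf K$ by $o(1)$, and near the support of $\chi$ there are $O(1/x)$ jumps. Tuples with a repeated jump contribute $O(x)$ to $\mu_{\gamma_1}\cdots\mu_{\gamma_k}$. Tuples containing an atypical jump contribute $o(1)$ in expectation, by Lemma 6.1. This proves part 1.

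For part 2, Lemma 5.3 excludes short critical blocks that are not monotone or that lie within $3L$ of a special edge. Deleting any other non-isolated defect leaves an atypical jump. The expected number of such defects is therefore $O(x)\,o(N/m)+o(1)=o(1)$. □

## 7. The steps of the restored signal

It remains to find the limits of the sums (6.1).

**Lemma 7.1.** *Suppose $\lambda^3/N\to0$. Then $\lambda^2K_I/N\to\pi^2|I|/12$ in probability for each piece $I$. If $\delta_N\to0$, the expected number of jumps of size at most $\delta_N/\lambda$ is $o(N/\lambda^2)$.*

*Proof.* *Pure noise.* First let $u$ be the restoration of pure noise on one piece. Successive minimization over $u_1,u_2,\dots$ clips the derivative of the partial minimum to $[-\lambda,\lambda]$; see [15]. Hence $u_i>\theta$ exactly when $U_{i-1}+\xi_i-\theta+V_{i+1}>0$. Here $U_0=0$, $U_k$ is $U_{k-1}+\xi_k-\theta$ clipped to $[-\lambda,\lambda]$, and $V$ is the same recursion from the right.

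Take $\theta=b/2\lambda$, and take $i$ at distance much greater than $\lambda^2$ from the ends. Sandwich $U$ between the walks started from $\pm\lambda$ a time $R\lambda^2$ earlier, apply Donsker's theorem, and let $R\to\infty$. Then $U_{i-1}/\lambda$ and $V_{i+1}/\lambda$ converge to independent variables with the stationary law of reflected Brownian motion on $[-1,1]$ with drift $-b/2$. This law has density proportional to $e^{-by}$, so
$$\mathbb P(u_i>b/2\lambda)\to\frac{2b-1+e^{-2b}}{4\sinh^2b}.$$

If $u_i>\theta>0$, consider the maximal block around $i$ on which $u>\theta$. Either it is the whole piece, or the sum of $\xi_r-\theta$ over it exceeds $\lambda$. Thus, for every $i$,
$$\mathbb P(u_i>\theta)\le2e^{-\lambda\theta}+e^{-cN\theta^2}. \tag{7.1}$$
By symmetry and dominated convergence,
$$\lambda^2\,\mathbb Eu_i^2\to\int_0^\infty\Big(\frac{b^2}{2\sinh^2b}-\frac b{e^{2b}-1}\Big)db=\frac{\pi^2}{12}-\frac{\pi^2}{24}=\frac{\pi^2}{24}. \tag{7.2}$$

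*The actual data.* Let $\xi^s$ be $\xi$ with its entries in $I$ multiplied by $s>0$, and define the concave function
$$\Phi(s)=\min_\eta\Big\{\lambda\|D(f+\eta)\|_1+\tfrac12\|\eta\|^2-\langle\xi^s,\eta\rangle\Big\}.$$
Replacing $f$ by $0$ and dropping the edges between pieces changes $\mathbb E\Phi(s)$ by $O(\lambda)=o(N/\lambda^2)$. For the upper bound in this comparison, use the decoupled minimizers and (7.1).

By homogeneity, the decoupled minimum is minus half the squared norm of its minimizer. So (7.2) and scaling give
$$\frac{\lambda^2}N\,\mathbb E\Phi(s)\to-\frac{\pi^2}{48}\big(|I|s^4+1-|I|\big).$$

Strong convexity gives $\tfrac12\|\eta\|^2\le\lambda\|Df\|_1-\Phi(s)$ at the minimizer. Thus $\mathbb E\|\eta\|^2=O(N/\lambda^2)$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\Phi(s)=O(N/\lambda^2)$. Therefore $\lambda^2\Phi(s)/N$ converges in probability, and by concavity so does its derivative. At $s=1$ this says
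$$\frac{\lambda^2}N\langle\xi,Y\rangle\to\frac{\pi^2|I|}{12},\qquad Y=\mathbf 1_I(u-f).$$

For a Lipschitz field $Y$, Stein's identity [4] reads
$$\mathbb E(\langle\xi,Y\rangle-\operatorname{div}Y)^2=\mathbb E\|Y\|^2+\mathbb E\operatorname{tr}\big((\nabla Y)^2\big).$$
Almost everywhere, $\nabla u$ is the orthogonal projection onto vectors that are constant on plateaus. Hence $\operatorname{div}Y=K_I+O(1)$, and by (5.5) the right side is $O(N/\lambda^2)$. The first assertion follows.

*Small jumps.* By Lemma 5.4 and (5.5), the plateaus that are shorter than $\delta\lambda^2$, or have an end within $O(m)$ of a special edge, number $O(\sqrt\delta N/\lambda^2+\log N)$ in expectation. For the others, apply Lemma 5.3(1) with $x=\ell\delta_N/\lambda$. The sum is $O(\delta_N\delta^{-2}N/\lambda^2)$. Let $N\to\infty$ and then $\delta\to0$. □

For larger $\lambda$ the signal matters. Let $v$ minimize $\alpha_0TV(v)+\frac12\int_0^1(v-f)^2$, with $v=f$ if $\alpha_0=0$. We write $v'$ for its derivative almost everywhere.

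Let $B$ be a two-sided Brownian motion, and let $\Gamma$ be the greatest convex minorant of $B(s)+s^2/2$. We use two known facts.

- **(F1)** Almost surely, $\Gamma$ is piecewise linear and touches the path only at its vertices. The vertices, marked by their slope increments, form a stationary point process of finite positive intensity [11], [12], [13].
- **(F2)** Suppose $f'(y)=a>0$. Take the partial sums of $z-f(y)$ on a small fixed neighborhood of $y$, centered at $y$, and their convex minorant. With time unit $(N/a)^{2/3}$ and height unit $(N/a)^{1/3}$, the pair converges in law, locally uniformly, to $(B(s)+s^2/2,\Gamma)$ [6], [14, Ch. 3].

Let $J$ be the slope increment of $\Gamma$ at its lowest vertex. The law of the vertices and slopes is invariant under a common shift of time and slope, and a vertex with increment $d$ supports an interval of slopes of length $d$. Hence, for bounded $h$,
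$$\mathbb E\sum_{\text{vertices in }[0,1]}h(\text{increment})=\mathbb E\frac{h(J)}J. \tag{7.3}$$

**Lemma 7.2.** *Suppose $\lambda^3/N\to\infty$. For bounded continuous $h$ and each piece $I$, in probability,*
$$N^{-1/3}\sum_{\text{jumps }e\text{ in }I}h(N^{1/3}d_e)\to\int_I|v'|^{2/3}\,\mathbb E\frac{h(|v'|^{1/3}J)}J\,dy .$$

*Proof.* Here $m=N^{2/3}$. Let $T_N(y)$ be the sum of $h(N^{1/3}d_e)$ over the jumps in $(Ny,Ny+m]$. By (5.5) we may discard the $y$ within $O(m/N)$ of the ends of $I$. Up to a negligible error, the left side is then $\int T_N(y)\,dy$.

By Lemma 5.4, $|T_N(y)|$ is at most $O(1/\delta)$ plus a nonnegative variable of mean $O(\sqrt\delta)$. So the $T_N(y)$ are uniformly integrable. It suffices to show that, for almost every $y$, $T_N(y)$ converges in law to a variable whose mean is the stated integrand, with independent limits at distinct points. Truncation and a variance computation then finish the proof.

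*The dual variable.* Put $Q(y)=\int_0^y(v-f)$. We claim that $q_{\lfloor Ny\rfloor}/N\to Q(y)$ uniformly, in probability. This is clear if $\alpha_0=0$.

If $\alpha_0>0$, the normalized partial sums of $z$ converge uniformly to $\int_0^yf$. By summation by parts, the normalized discrete functional and the continuous one differ on step functions by a constant plus $o(1)(TV(u)+\|u\|_{L^2})$. Comparison with the cell averages of $v$ shows that the discrete solutions form a minimizing sequence. They therefore converge to $v$ in $L^2$, which proves the claim.

*Three cases.* For almost every $y$, one of the following holds:

- (a) $|Q(y)|<\alpha_0$;
- (b) $f'(y)=v'(y)=0$;
- (c) $f'(y)\ne0$, and $Q=\alpha_0\operatorname{sign}f'(y)$ and $v=f$ near $y$.

This is clear for $\alpha_0=0$. For $\alpha_0>0$, we have $v=f$ and $v'=f'$ almost everywhere on $\{|Q|=\alpha_0\}$. Let $y$ be a density point of $\{Q=\alpha_0\}$ with $f'(y)\neq0$. Near $y$ the function $v$ is nondecreasing, so $f'>0$ there. On a component of $\{Q<\alpha_0\}$ close to $y$, $v$ would be constant and $Q$ would be concave with end values $\alpha_0$, which is impossible. So (c) holds. The opposite sign is symmetric.

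In case (a), $v'(y)=0$, and with probability tending to one there is no jump near $y$.

In case (b), (5.4) holds for the edges of the window with horizon $Rm$, for any fixed $R$ and large $N$. Hence $\limsup\mathbb E|T_N(y)|\lesssim1/R$, and $T_N(y)\to0$.

In case (c), take $f'(y)>0$ and let $S_k=z_1+\dots+z_k$. On a small fixed neighborhood of $y$ we have $\lambda-q_k=o(N)$. With probability tending to one, for all $\theta$ close to $f(y)$, the values of $S_k-\theta k$ at both ends of this neighborhood exceed its minimum by a fixed multiple of $N$.

Let $e$ be a minimizing edge, and suppose $u_{e+1}<\theta$. Let $k>e$ be the first edge with $u_{k+1}\ge\theta$, or the right end if there is none. By (5.3),
$$(S_k-\theta k)-(S_e-\theta e)<\lambda-q_k.$$
The right side is $0$ in the first case and $o(N)$ in the second, and both are contradictions. Together with the symmetric argument, this gives $u_e\le\theta\le u_{e+1}$. Thus every vertex of the convex minorant with slopes close to $f(y)$ is an upward jump of $u$.

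On the faces that meet the window, (F2) shows that $S$ exceeds its minorant by $O(N^{1/3})=o(\lambda)$ in probability. The slopes of these faces therefore satisfy (4.1) between the vertices, and by uniqueness they equal $u$.

By (F1) and (F2), the rescaled vertices accumulate exactly at the vertices of $\Gamma$. By Lemma 5.4, no two of them coalesce. So the jumps and their sizes converge in law. In the units of (F2), the window has length $|v'(y)|^{2/3}$ and the slope unit is $(|v'(y)|/N)^{1/3}$. The mean is then given by (7.3). Distinct points use disjoint data, so the limits are independent. □

## 8. Limit laws for the convergence rate

Define the universal function
$$\Psi(\tau)=\sum_{\ell=1}^\infty\frac1{\sqrt{2\pi\ell}}\ \mathbb E\,\frac{\tau/\ell+J-\sqrt{(J^2-4J\tau/\ell)_+}}{J}.$$
It is continuous. Since $0\le\psi(d,y)\le4y$, it satisfies
$$k_0\tau\le\Psi(\tau)\le5k_0\tau,\qquad k_0=\frac{\zeta(3/2)}{\sqrt{2\pi}}\,\mathbb E\frac1J\in(0,\infty). \tag{8.1}$$

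**Theorem 8.1.** *Assume Hypothesis 5.1, and let $N\to\infty$.*

1. *If $N^{2/3}\alpha\to0$, then for every $t>0$,*
$$\mathbb P\Big(\frac{\sigma g}\alpha>t\Big)\to\exp\Big(-\frac{\pi^2\zeta(3/2)}{4\sqrt{2\pi}}\,t\Big).$$
2. *If $N^{2/3}\alpha\to\infty$, then for every $t>0$,*
$$\mathbb P\big(\alpha N^{4/3}g>t\big)\to\exp\Big(-\int_{\{v'\ne0\}}\frac{|v'(y)|}\sigma\,\Psi\Big(\frac t{(\sigma^2|v'(y)|)^{1/3}}\Big)\,dy\Big).$$
3. *If $N^{2/3}\alpha$ stays between two positive constants, then $N^{2/3}g$ and its reciprocal are bounded in probability.*
4. *If $f$ is piecewise constant, $\alpha_0>0$ and $v$ is not constant, then $\log g/\log N\to-1$ in probability.*

*Proof.* Take $\sigma=1$. The general case follows on replacing $f,v,\alpha$ by $f/\sigma,v/\sigma,\alpha/\sigma$.

*Parts 1 and 2.* Fix $L$ and $t$, and put $x=tm/N$. By Lemmas 7.1 and 7.2, $\mathbf K$ and every $\mu_\gamma$ converge in probability to constants, which are the same for all shortened signals. Let $\mu^{(L)}$ be the limit of $\sum_\gamma\mu_\gamma$.

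In part 1 we have $\lambda x\to0$. Hence $\psi(d_e,x/\ell)\sim2x/\ell$ for all but a vanishing fraction of the jumps, and
$$\mu^{(L)}=\frac{\pi^2}{12}\cdot\frac{3t}{\sqrt{2\pi}}\sum_{\ell\le L}\ell^{-3/2}.$$
In part 2, the homogeneity of $\psi$ shows that $\mu^{(L)}$ is the integral in the statement with the series for $\Psi$ cut off at $L$.

Let $W$ be the number of isolated defects. Choose $0\le\chi\le1$ equal to $1$ near the limit of $\mathbf K$, and sum Lemma 6.2(1) over the labels. For every $k$,
$$\mathbb E\big[\chi(\mathbf K)\,W(W-1)\cdots(W-k+1)\big]\to(\mu^{(L)})^k.$$
By the method of moments, $W$ converges in law to a Poisson variable with mean $\mu^{(L)}$.

We have $c_*>x$ exactly when there is no $x$-critical block. Lemmas 5.3(3) and 6.2(2) give
$$\limsup_{N\to\infty}\big|\mathbb P(c_*>x)-e^{-\mu^{(L)}}\big|\lesssim t/\sqrt L,$$
with a constant independent of $L$. Letting $L\to\infty$ yields the stated laws for $Nc_*/m$.

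Two isolated defects cannot be adjacent. The same two lemmas therefore show that, for each fixed $R$, with probability tending to one no two adjacent plateaus both have cost at most $Rm/N$. By Lemma 4.1,
$$\frac m{N\lambda g}-\frac m{Nc_*}\to0\quad\text{in probability}.$$
Finally, $N\lambda g/m$ equals $g/\alpha$ in part 1 and $\alpha N^{4/3}g$ in part 2.

*Part 3.* Here $m\asymp\lambda^2\asymp N^{2/3}$. Lemma 5.3(3) with $L=0$, together with Lemma 4.1, gives the lower bound on $g$.

For the upper bound, fix a piece $I$. Each pair of adjacent windows of length $\lceil\lambda^2\rceil$ has, with probability at least $c$, data sums that differ by more than $4\lambda$. Such a pair contains a jump. Using disjoint pairs, we get $mK_I/N\ge c'>0$ with probability tending to one. Also $\mathbf K$ is bounded in probability, by (5.5).

Let $W$ now count the isolated defects of the flat kind and of length one in $I$. For this label, $\mu=t(mK_I/N)/\sqrt{2\pi}$ is a function of $\mathbf K$. Given $\delta>0$, choose $0\le\chi\le1$ with compact support in $\{mK_I/N\ge c'/2\}$. We can arrange that $\chi(\mathbf K)=1$ with probability at least $1-\delta$, both for the original signal and for the signals shortened by one or two samples.

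Apply Lemma 6.2(1) for $k=1,2$, with the weights $\chi/\mu$ and $\chi/\mu^2$. It gives
$$\mathbb E\big[\chi(\mathbf K)(W/\mu-1)^2\big]\le O(1/t)+2\delta+o(1).$$
Thus $\limsup\mathbb P(c_*>tm/N)\lesssim1/t$, and the bound $\lambda g\le c_*$ finishes this part.

*Part 4.* For piecewise constant $f$ and $\alpha_0>0$, the choice $m=N$ satisfies (5.1). Lemma 5.3(3) then gives $\mathbb P(c_*\le\log^{-3}N)\to0$.

Conversely, $u\to v$ in $L^2$, as shown in the proof of Lemma 7.2. So $u$ has a jump $e$ with probability tending to one. Either $(e,e+1]$ is a plateau, of cost at most $d_e$, or $e+1$ is a flat edge, of cost at most $2|u_{e+1}-z_{e+1}|$. Since $\|u\|_\infty\le\|z\|_\infty$, we get $c_*\le4\|z\|_\infty=O(\sqrt{\log N})$ in probability. Lemma 4.1 with $\lambda\asymp N$ completes the proof. □

By (8.1), the integral in part 2 lies between one and five times $k_0\,t\,\sigma^{-5/3}\int|v'|^{2/3}$. This is the size of $1/g$ announced in the introduction. In particular, the scale of the gap grows with the noise level in part 2 and decreases with it in part 1. Applying parts 1–3 along subsequences gives item 4 of the introduction.

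Theorem 8.1 concerns the asymptotic rate, and does not count the iterations needed for a fixed tolerance. It also does not cover a data-dependent $\alpha$, such as the one used in the experiments of [8], or a prescribed joint limit in $\beta$ and $N$. For two-dimensional images we have proved only Theorem 3.1.
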